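# RANDOM PROJECTION RBF NETS WITH INDIVIDUAL METRICS: THE COST OF EVALUATING A MULTIDIMENSIONAL DENSITY

Claude

*Autonomous unpublished manuscript*

A Gaussian RBF net used as a density model often gives every unit its own width and metric, whereas fast evaluation methods for high dimensions assume a common kernel. We consider nets in which each covariance matrix has condition number at most $\kappa$ after its $r$ largest eigenvalues are removed. Here $r\ge1$ and $\kappa\ge1$ are constants. The widths, the orientations and the removed eigenvalues are arbitrary. For units of height one and nonnegative weights summing to one, the output $f(x)$ at a fixed input is to be estimated within $\varepsilon\max\{f(x),\mu\}$. Random sampling visits about $1/\mu$ units. Up to factors polynomial in the dimension and in $1/\varepsilon$, we obtain expected time $\mu^{-\theta-\eta}$ for every $\eta>0$. The exponent is $\theta=1-1/\max\{r+1,\kappa\}$ with memory $\mu^{-1-\eta}$, and $\theta=1-1/\kappa$ with polynomial memory. Under the Orthogonal Vectors conjecture, no method with polynomial preprocessing has an exponent below $1-1/\kappa$. The exponent $r/(r+1)$ is optimal, unconditionally, for shallow search trees of near-linear size whose tests have short descriptions. The main tool is a random projection layer of constant width, with which distances to $r$-dimensional flats are reduced to distances to points.

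**Keywords:** radial basis functions, multivariate density estimation, normal random projection, variable kernels, novelty detection, lower bounds.

## 1. Introduction

A Radial Basis Function (RBF) net that monitors a data stream is trained once and then evaluated at every observation. Skubalska-Rafajłowicz (2008) proposed to speed up this evaluation by a random linear input layer, and bounded the relative change of the output. Such a layer shortens each distance computation, but all the units must still be visited. Moreover, the bound concerns one Euclidean metric and one width, although the model described in that paper allows each unit its own width and its own weighted norm. These parameters let a net follow data that lie near a curved set of low dimension.

We ask which individual metrics allow a net to be evaluated without visiting most of its units, and at what cost. Suppose that each unit may be stretched arbitrarily in $r$ directions of its own, while its remaining variances differ by a factor of at most $\kappa$. Let $\mu$ be the novelty threshold, and write the evaluation time as a power of $1/\mu$. Random sampling has exponent one. Up to arbitrarily small losses in the exponents, our findings for fixed $r\ge1$ and $\kappa\ge1$ are these:

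1. With memory nearly linear in $1/\mu$, the exponent $1-1/\max\{r+1,\kappa\}$ is attained in every dimension. With polynomial memory the exponent is $1-1/\kappa$, whatever the value of $r$ (Theorem 2).
2. Under the Orthogonal Vectors conjecture, polynomial preprocessing cannot give an exponent below $1-1/\kappa$. This determines the exponent for polynomial preprocessing, and for near-linear preprocessing when $\kappa\ge r+1$. Under the same assumptions, one arbitrarily *flattened* direction per unit already forces exponent one (Theorem 3).
3. The remaining term $r/(r+1)$ cannot be improved by shallow search trees of near-linear size with briefly described tests, even if the tree is fitted to the net (Theorem 4).

**1.1. Remarks on fast density evaluation.** For a common spherical kernel, Charikar and Siminelakis (2017) used hashing to beat random sampling, and Backurs *et al.* (2019) reduced the memory of hashing-based estimators. Charikar *et al.* (2020) obtained the exponent $0.173$ for the Gaussian kernel in near-linear memory. We borrow their scheme of sampling at each level of kernel values and recovering the near sample points by hashing. Recent bounds for additive error (Wagner, 2026; Mahabadi *et al.*, 2026) also concern a common kernel.

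Individual widths go back at least to Breiman *et al.* (1977). Individual low-rank metrics are used in mixtures of probabilistic principal component analysers (Tipping and Bishop, 1999) and in manifold Parzen windows (Vincent and Bengio, 2002). If all covariance matrices are within a constant factor of one matrix, ordinary hashing still applies. For unrestricted widths and elongations we know of no earlier dimension-independent exponent below one.

**1.2. Remarks on searching among flats.** A long unit behaves like an affine subspace, or *flat*. Its centre says little about where it is active, and the number of balls needed to cover it is unbounded. Searching among flats in high dimension has been treated with quasi-polynomial memory (Magen, 2007), by an embedding that distorts distances (Basri *et al.*, 2011), and, for lines, with polynomial memory (Mahabadi, 2015).

The work closest to our method is that of Mulzer *et al.* (2015), who solve the opposite problem, with points as data and a flat as the query. Like them, we combine a crude projection and partition trees with a finer local search. In our setting every stored flat has its own direction and scale, and all of them must be compared with one transformed input.

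The model is described in Section 2, and the reduction from flats to points in Section 3. The evaluation method follows in Section 4. Section 5 contains the lower bounds.

## 2. RBF net models with individual metrics

For $x\in\mathbb R^d$ let

$$f(x)=\sum_{i=1}^N w_i\,e^{-D_i(x)},\qquad D_i(x)=\tfrac12(x-c_i)^T\Sigma_i^{-1}(x-c_i),\tag{1}$$

where $w_i\ge0$, $\sum_i w_i=1$ and the $\Sigma_i$ are positive definite. Every Gaussian mixture density takes this form after division by the sum of the peak heights of its weighted components.

Let $1\le r<d$ and $\kappa\ge1$. The net is of *type* $(r,\kappa)$ if the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of each $\Sigma_i$ satisfy

$$\lambda_{r+1}\le\kappa\lambda_d .$$

No relation between different units is assumed. For example, matrices $\sigma_i^2I+U_iU_i^T$ with arbitrary $\sigma_i>0$ and $U_i\in\mathbb R^{d\times r}$ give type $(r,1)$.

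**2.1. The evaluation problem.** Let $0<\mu,\varepsilon<1/2$. An *evaluator* is a randomized data structure, built from the net, whose output satisfies

$$\Pr\big\{|\hat f(x)-f(x)|\le\varepsilon\max\{f(x),\mu\}\big\}\ge 2/3\tag{2}$$

for every fixed $x$. It has relative error $\varepsilon$ above the threshold, and it recognizes inputs that are clearly below it. Medians of independent copies raise the confidence in the usual way.

We count operations on real numbers, including elementary functions and the drawing of uniform and normal variables. An eigendecomposition costs $O(d^3)$. Implied constants may depend on the parameters called fixed, but never on $d$ or on the net.

**2.2. Units as flats.** Consider one unit, with centre $c$, matrix $\Sigma$ and orthonormal eigenvectors $e_1,\dots,e_d$. Let $U$ have the columns $\sqrt{\lambda_a/\lambda_d-1}\,e_a$, $a\le r$, and put $\tilde\Sigma=\lambda_d(I+UU^T)$. Then $\tilde\Sigma\preceq\Sigma\preceq\kappa\tilde\Sigma$. Define the $r$-dimensional flat

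$$F=\{(c+Ug,\,g):g\in\mathbb R^r\}\subset\mathbb R^{d+r}.$$

For $q=(x,0)$,

$$\operatorname{dist}(q,F)^2=\min_g\big(\|x-c-Ug\|^2+\|g\|^2\big)=\lambda_d\,(x-c)^T\tilde\Sigma^{-1}(x-c).$$

Give the flat the *scale* $\sigma=\sqrt{\kappa\lambda_d}$, and let $\delta(q)=\operatorname{dist}(q,F)/\sigma$. It follows that

$$D(x)/\kappa\le\delta(q)^2/2\le D(x).\tag{3}$$

## 3. Linear random projections of flats

From now on $m$ is a size parameter and $L=\ln m$. In this section $m$ exceeds a constant depending on the fixed parameters.

**3.1. Two standard tools.** The first tool is multilevel range searching. We need it with a weighted bound, so the derivation is included.

**Lemma 1.** *Fix $r,t\ge1$, $\eta>0$ and $\theta\in[r/(r+1),1)$. Each of $n$ objects carries $t$ linear inequalities, strict or not, the $j$-th of them in a variable $y_j\in\mathbb R^{r+1}$. A query $(y_1,\dots,y_t)$ selects the objects whose inequalities all hold.*

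*(i) In time $O(n^{1+\eta})$ one can store a family of sets of objects with the following property. The selected set is found in time $O(n^{\theta+\eta})$ as a disjoint union of stored sets $V$ with $\sum|V|^\theta=O(n^{\theta+\eta})$.*

*(ii) After preprocessing in time $n^{O(1)}$, it is found as one stored set in time $O(\log 2n)$.*

*Proof.* (i) Let $t=1$. Group the objects by strictness and by the position and sign of the first nonzero coefficient, treating zero vectors separately. Divide each inequality by the modulus of that coefficient. Within a group, objects become points of $\mathbb R^{r+1}$ and the query becomes a linear inequality.

We use the partition theorem of Matoušek (1992). For a constant $b$, any $n\ge b$ points can be split in time $O(n\log n)$ into $O(b)$ classes of size at most $2n/b$. Each class lies in a relatively open simplex, possibly of lower dimension. Any hyperplane crosses (meets without containing) at most $Cb^{r/(r+1)}$ of the simplices, where $C=C(r)$.

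Apply this recursively, split classes smaller than $b$ into singletons, and store all classes. Their total size is $O(n\log 2n)$. A query descends into crossed simplices and accepts or rejects the other classes whole. At depth $j$ it examines $O((Cb^{r/(r+1)})^j)$ classes, each of size $O(n(2/b)^j)$. They contribute $O((2C)^jn^\theta)$ to $\sum|V|^\theta$. The depth is at most $1+\log n/\log(b/2)$, so for large $b$ the total is $O(n^{\theta+\eta})$. This also bounds the time.

For $t>1$, attach to each stored set the structure for the remaining inequalities. Since $\sum|V|^{\theta+\eta}\le n^\eta\sum|V|^\theta$, induction gives the claim with $t\eta$ in place of $\eta$, which suffices.

(ii) The inequalities define $tn$ hyperplanes in a space of fixed dimension. Store the selected set for each face of their arrangement. The face containing a query can be located in logarithmic time after polynomial preprocessing (Chazelle, 1993). ∎

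The second tool is a hash function whose collision probability is nearly Gaussian. Such functions originate with Andoni and Indyk (2006). The version below composes random Fourier features (Rahimi and Recht, 2007) with spherical hashing (Andoni *et al.*, 2014).

**Lemma 2.** *Fix $\eta\in(0,1)$. There is a random map $h$ from $\mathbb R^d$ to tuples of $O(1)$ integers, generated and evaluated in time $O(dm^\eta)$, with the following property. For all $p,q$ and $\Delta=\|p-q\|^2/2$,*

$$\Pr\{h(p)=h(q)\}\le m^{\eta}e^{-\min\{\Delta,2L\}},$$

*and this probability is at least $m^{-\eta}e^{-\Delta}$ if $\Delta\le2L$.*

*Proof.* Choose constants $B\ge2/\sqrt\eta$ and $0<\alpha\le\eta/3$ such that $2B/\alpha$ is an integer. Draw $k=\lceil L^2\rceil$ vectors $\omega_j\sim N(0,I/(BL))$ and form the unit vector

$$\psi(z)=k^{-1/2}\big(\cos\langle\omega_j,z\rangle,\ \sin\langle\omega_j,z\rangle\big)_{j\le k}.$$

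Put $s=\Delta/L$. By Hoeffding's inequality, $\rho=\langle\psi(p),\psi(q)\rangle$ is within $L^{-1/4}$ of its mean $e^{-s/B}$, except with probability $m^{-\omega(1)}$. Condition on such a $\psi$.

Draw $\lceil m^{2\alpha}\rceil$ standard normal vectors $g_a\in\mathbb R^{2k}$. Map $z$ to the first $a$ with $\langle g_a,\psi(z)\rangle\ge\xi:=\sqrt{2\alpha L}$, or to $0$ if there is none. The latter has probability $m^{-\omega(1)}$. Up to an error of that order, $p$ and $q$ collide with probability $\pi_\cap/\pi_\cup$. Here $\pi_\cap$ and $\pi_\cup$ are the probabilities that both, and at least one, of two standard normal variables with correlation $\rho$ exceed $\xi$.

We have $\pi_\cup=m^{-\alpha+o(1)}$. Write the two variables as $uX\pm\sqrt{1-u^2}\,Y$, where $u^2=(1+\rho)/2$ and $X,Y$ are independent standard normal variables. Both exceed $\xi$ only if $uX\ge\xi$, and they do so if $uX\ge\xi+1$ and $|Y|\le1$. Hence $\pi_\cap=m^{-2\alpha/(1+\rho)+o(1)}$, uniformly in $\rho\ge-1/2$.

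Let $h$ consist of $2B/\alpha$ independent maps of this kind with the same $\psi$. Its collision probability is

$$m^{-2B\tanh(s/(2B))+o(1)}.$$

The function $2B\tanh(s/(2B))$ is increasing and lies between $s-s^3/(12B^2)$ and $s$. This gives both bounds. ∎

**3.2. Replacing flats by points.** Let $F_1,\dots,F_n$ be $r$-dimensional flats in $\mathbb R^d$ with arbitrary scales $\sigma_l>0$, where $1\le n\le m$. Write $\delta_l(q)=\operatorname{dist}(q,F_l)/\sigma_l$.

**Theorem 1.** *Fix $r\ge1$, $\eta,\gamma\in(0,1]$ and $\theta\in[r/(r+1),1)$. There is a randomized structure that stores sets $P$ of points of $\mathbb R^d$, each point labelled by an index $l$. Given $q$, it returns a list of pairs $(P,q_P)$, $q_P\in\mathbb R^d$, such that:*

*(a) every label occurs $O(m^\eta)$ times in the listed sets;*

*(b) every listed point $p\in P$ with label $l$ satisfies $\|q_P-p\|\ge\delta_l(q)-\gamma$;*

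*(c) for fixed $q$, with probability at least $1-1/m$, every $l$ with $\delta_l(q)\le L$ labels a listed point with $\|q_P-p\|\le\delta_l(q)+\gamma$.*

*The structure can be built in either of two ways.*

*(i) The construction takes time $O(dnm^\eta)$, and the stored sets have total size $O(nm^\eta)$. The list is computed in time $O(dn^\theta m^\eta)$ and satisfies $\sum|P|^\theta=O(n^\theta m^\eta)$.*

*(ii) The construction takes time $dm^{O(1)}$. The list has length $O(m^\eta)$ and is computed in time $O(dm^\eta)$.*

*Proof.* Let $\alpha>0$ be a small constant, $t=\lceil3/\alpha\rceil$ and $R=m^\alpha L^2$. Lemma 1 will be used with $\alpha$ in place of $\eta$. Write $F_l=c_l+W_l$, and let $\Pi_l$ be the orthogonal projection onto $W_l^\perp$.

*Step 1: the projection layer.* Draw independent $(r+1)\times d$ matrices $S_1,\dots,S_t$ with standard normal entries. Choose a unit vector $\nu_{lj}\perp S_jW_l$ that depends only on the restriction of $S_j$ to $W_l$. This restriction is independent of $S_j\Pi_l$. Therefore

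$$\langle\nu_{lj},S_j(q-c_l)\rangle=\langle\nu_{lj},S_j\Pi_l(q-c_l)\rangle\sim N\big(0,\sigma_l^2\delta_l(q)^2\big).$$

Say that $l$ *passes* if

$$|\langle\nu_{lj},S_jq-S_jc_l\rangle|\le L^2\sigma_l,\qquad j=1,\dots,t.\tag{4}$$

If $\delta_l(q)\le L$, then $l$ fails with probability at most $2te^{-L^2/2}$. If $\delta_l(q)>R$, then $l$ passes with probability at most $(L^2/R)^t\le m^{-3}$. With probability at least $1-1/m$, neither happens for any $l$. Call this the *good event*.

Condition (4) consists of $2t$ linear inequalities in the variables $S_jq\in\mathbb R^{r+1}$. Lemma 1 presents the passing indices as a disjoint union of stored sets $V$.

*Step 2: a pivot for each set.* In every stored $V$ choose a member of the smallest scale. Denote its flat by $F_0$ and its scale by $\sigma_0$. When $V$ is returned, write

$$q=u+v,$$

where $u$ is the point of $F_0$ nearest to $q$. Discard $V$ if $\|v\|>R\sigma_0$. On the good event nothing is discarded, since the pivot has passed. In a retained set, $\|v\|/\sigma_l\le R$ for all $l\in V$. Thus $u$ is unbounded but has only $r$ coordinates, while $v$ has high dimension but is short on every scale occurring in $V$.

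*Step 3: the stored points.* Put $z_l(y)=\Pi_l(y-c_l)/\sigma_l$, so that $\|z_l(q)\|=\delta_l(q)$. For each stored $V$ and each $l\in V$ prepare the following.

- The image $z_l(F_0)$ is an affine space of dimension at most $r$. Tile it by half-open cubes of diameter at most $\gamma/4$. Keep the $O(R^r)$ cubes $Z$ that meet the ball of radius $2R$ about the origin, and let $\zeta_Z$ be the centre of $Z$.
- Take a $\gamma/4$-net, with $O(R^r)$ elements $\omega$, of the ball of radius $R$ in $W_l$.
- Round $\sigma_0/\sigma_l\in(0,1]$ down to a multiple $s_l$ of $\gamma/(4R)$. There are $O(R)$ possible values, however widely the scales differ.

For every pair $(Z,\omega)$ create the point $p=\omega-\zeta_Z$ with label $l$, and attach to it the condition $z_l(u)\in Z$. This condition consists of at most $2r$ linear inequalities in the $r$ coordinates of $u$.

Group the points belonging to $V$ by the value $s=s_l$, and apply Lemma 1 to each group, adding a dummy coordinate. The sets stored by these secondary structures are the sets $P$. For each retained $V$ and each of its groups, we query the secondary structure with $u$. The returned sets are listed with

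$$q_P=s\,v/\sigma_0 .$$

*Step 4: the distances.* An index $l$ belongs to at most one returned $V$, and $z_l(u)$ belongs to at most one cube. So $l$ occurs $O(R^r)$ times in the listed sets. For each of its listed points,

$$q_P-p=s_lv/\sigma_0+\zeta_Z-\omega .$$

Replacing $s_l$ by $\sigma_0/\sigma_l$ and $\zeta_Z$ by $z_l(u)$ changes this vector by at most $\gamma/2$ in norm. The result is

$$\frac v{\sigma_l}+z_l(u)-\omega=z_l(q)+\Big((I-\Pi_l)\frac v{\sigma_l}-\omega\Big).\tag{5}$$

The first term on the right lies in $W_l^\perp$ and the second in $W_l$. Hence (5) has norm at least $\delta_l(q)$, which proves (b).

Suppose that the good event holds and $\delta_l(q)\le L$. Then $l$ lies in a retained $V$, and $\|z_l(u)\|\le L+R\le2R$. So the cube containing $z_l(u)$ was kept. For some $\omega$, the second term in (5) has norm at most $\gamma/4$. This proves (c).

*Step 5: the cost.* A set $V$ gives $O(R)$ groups of $O(R^{2r}|V|)$ points. Computing $u$, $v$ or one $q_P$ costs $O(d)$. If Lemma 1(i) is used at both stages, then

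$$\sum_{P\text{ listed}}|P|^\theta\le m^{O(\alpha)}\sum_{V\text{ returned}}|V|^\theta\le n^\theta m^{O(\alpha)}.$$

The query time is at most $d$ times a bound of the same form. The total size is $nm^{O(\alpha)}$, and the construction time is $dnm^{O(\alpha)}$. If Lemma 1(ii) is used, one set $V$ and $O(R)$ sets $P$ are returned, and the construction is polynomial. The constants in the exponents $O(\alpha)$ depend only on $r$. A sufficiently small $\alpha$ gives (a), (i) and (ii). ∎

*Remark.* Theorem 1 also transfers near neighbour structures from points to flats. To find a flat within distance $c>1$ when one lies within distance $1$, take all $\sigma_l=1$. Search each listed $P$ with radius $1+\gamma$ and approximation factor $(c-\gamma)/(1+\gamma)$. For points, Andoni *et al.* (2017) obtain the query exponent $(2c^2-1)/c^4$ in near-linear memory. For $r$-dimensional flats we therefore get near-linear memory and the exponent $\max\{r/(r+1),(2c^2-1)/c^4\}+\eta$.

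## 4. Evaluation of RBF nets with a random projection layer

Put $A_\varepsilon=\varepsilon^{-2}\log(1/\varepsilon)$.

**Theorem 2.** *Fix $r\ge1$, $\kappa\ge1$ and $\eta>0$. Every net of type $(r,\kappa)$ has an evaluator with expected preprocessing time $O(N+d^3A_\varepsilon\mu^{-s})$ and expected memory $O(d^2A_\varepsilon\mu^{-s})$, whose expected time on every input is*

$$O\big(d^2A_\varepsilon\,\mu^{-\theta-\eta}\big).$$

*Either of the following choices is possible:*

*(i) $s=1+\eta$ and $\theta=1-1/\max\{r+1,\kappa\}$;*

*(ii) $s$ is a constant depending on $r,\kappa,\eta$, and $\theta=1-1/\kappa$.*

We first turn the output of the net into a probability. Draw an index $i$ with probabilities $w_i$ and, independently, a standard exponential variable $\ell$. The *random ellipsoid* $E=\{x:D_i(x)\le\ell\}$ satisfies

$$\Pr\{x\in E\}=f(x).\tag{6}$$

**Lemma 3.** *Let $s,\theta$ be as in either case of Theorem 2. For $m\ge1$ independent random ellipsoids there is a randomized structure, with expected construction time $O(d^3m^s)$ and expected memory $O(d^2m^s)$, that behaves as follows. Given a fixed $x$, it reports only ellipsoids containing $x$. Conditionally on the ellipsoids, it reports all of these with probability at least $1/2$. Its expected query time is*

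$$O\big(d^2m^{\theta+\eta}(1+mf(x))\big).$$

*Proof.* A membership test costs $O(d^2)$, and every candidate is tested before it is reported. For bounded $m$ we test all the ellipsoids, so let $m$ be large. We take $\eta$ small and write $\lesssim$ for inequality up to a factor $O(m^{C\eta})$ with an absolute constant $C$. Rescaling $\eta$ at the end gives the stated bounds.

Let $D_l$ and $\ell_l$ describe the $l$-th ellipsoid. For integers $1\le j\le L$ put

$$I_j=\{l:j-1<\ell_l\le j\},\qquad n_j=|I_j|,\qquad \mathbb E\,n_j\le me^{1-j}.$$

The ellipsoids in no $I_j$ are tested directly. Their expected number is at most $e$. The sampled unit is independent of $\ell_l$, so Jensen's inequality gives

$$\mathbb E\sum_{l\in I_j}e^{\,j-D_l(x)/\kappa}\le e\,m f(x)^{1/\kappa}\le e\,m^{1-1/\kappa}(1+mf(x)).\tag{7}$$

For each nonempty $I_j$ apply Theorem 1, with $\gamma=1$, to the flats of Section 2.2. Let $q=(x,0)$. With probability at least $1-L/m$, property (c) holds at all levels. In that case, by (3), every $l\in I_j$ with $x\in E_l$ has a listed point satisfying

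$$\|q_P-p\|\le\sqrt{2j}+1.\tag{8}$$

It remains to find these points. There are at most $L$ levels, so it is enough to bound the cost of one.

*Case (i).* Use Theorem 1(i). Draw $H=\lceil e^jm^{3\eta}\rceil$ independent maps from Lemma 2. For each stored $P$ with $|P|>e^j$ and each map, keep a table of the points of $P$ sorted by hash value. The expected number of entries is $\lesssim e^j\,\mathbb E\,n_j\lesssim m$. Together with the $m$ eigendecompositions, this gives the bounds on construction time and memory.

For a listed set with $|P|\le e^j$, test all its labels. For a larger set, look up $q_P$ in every table and test the labels found. A point satisfying (8) has $\|q_P-p\|^2/2\le j+\eta L$. It collides with $q_P$ in one table with probability at least $e^{-j}m^{-2\eta}$, so it is missed with probability at most $\exp(-m^\eta)$. A union bound proves the claim about completeness.

The number of lookups and of tests in small sets is

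$$\lesssim\sum_P\min\{|P|,e^j\}\le e^{j(1-\theta)}\sum_P|P|^\theta\lesssim e^{j(1-\theta)}n_j^\theta .$$

By concavity, its expectation is $\lesssim m^\theta e^{j(1-2\theta)}\le m^\theta$, because $\theta\ge1/2$.

Next we count collisions. By (b), a listed point with label $l$ satisfies

$$\min\{\|q_P-p\|^2/2,\,2L\}\ge\min\{\delta_l(q)^2/2,\,L\}-\sqrt{2L}.$$

By Lemma 2 and (3), it collides in one table with probability $\lesssim e^{-D_l(x)/\kappa}+1/m$. Property (a) and (7) bound the expected number of collisions in all tables by

$$\lesssim\mathbb E\sum_{l\in I_j}e^j\big(e^{-D_l(x)/\kappa}+1/m\big)\lesssim m^{1-1/\kappa}(1+mf(x)).$$

Since $1-1/\kappa\le\theta$, this completes case (i).

*Case (ii).* Use Theorem 1(ii), and replace hashing by the bucket method of Indyk and Motwani (1998). Let $\beta>0$ be a small constant. A matrix $S$ with $k$ rows and independent $N(0,1/k)$ entries preserves the norm of a fixed vector within factors $1\pm\beta$, except with probability $2e^{-k\beta^2/12}$ (Dasgupta and Gupta, 2003). Choose $k=O(L)$ so that this is at most $m^{-4}$.

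Divide $\mathbb R^k$ into cubes of diameter $\beta\sqrt L$. For each stored $P$, record every $p\in P$ in all cubes that meet the ball of radius $(1+\beta)(\sqrt{2j}+1)$ about $Sp$. By comparing volumes, there are at most $(C/\beta)^k=m^{O(1)}$ such cubes. For a listed pair, test the labels recorded in the cube containing $Sq_P$.

At most $m^2$ points are listed. With probability at least $1-m^{-2}$, the matrix $S$ preserves all the distances $\|q_P-p\|$. The opposite event adds $O(1)$ to the expected number of tests. When the distances are preserved, all points satisfying (8) are found. By (b), every label found then satisfies

$$(1-\beta)(\delta_l(q)-1)\le(1+\beta)(\sqrt{2j}+1)+\beta\sqrt L .$$

For small $\beta$, this and (3) imply $D_l(x)/\kappa\le j+\eta L$. By (a) and (7), the expected number of tests is $\lesssim m^{1-1/\kappa}(1+mf(x))$. The number of lookups is $O(m^\eta)$. ∎

*Proof of Theorem 2.* Write $f=f(x)$ and $f_+=\max\{f,\mu\}$. Let $T$ be the least integer with $n=2^T-1\ge1/\mu$, and let $K=\lceil100/\varepsilon^2\rceil$. After $O(N)$ preparation of the weights, draw $K$ independent sequences of $n$ random ellipsoids. Split each sequence into consecutive blocks of sizes $1,2,4,\dots,2^{T-1}$.

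For every block build $J=\lceil\log_2(10KT/\mu)\rceil$ conditionally independent copies of the structure of Lemma 3, and merge their reports. The probability that some block would give an incomplete report is at most $\mu/10$.

In each sequence, query the blocks in order until one reports an ellipsoid. The block of size $m$ is reached with probability at most $(1-f)^{m-1}+\mu/10$, and this event is independent of that block. Since $m\le2/\mu$,

$$\big((1-f)^{m-1}+\mu/10\big)(1+mf)=O(1).$$

The total expected time is therefore $O(d^2KJT\mu^{-\theta-\eta})$. Decreasing $\eta$ absorbs the logarithms of $1/\mu$. The bounds on preprocessing and memory follow by summing over the blocks.

If the reports are complete, we learn the position $\tau$ of the first ellipsoid containing $x$ in each sequence, with $\tau=\infty$ if there is none. Put $X=\mathbf 1\{\tau\le n\}$ and $Y=\min\{\tau,n\}$. The output is $\hat f=\bar X/\bar Y$, where bars denote means over the $K$ sequences.

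By (6), $X-fY$ is a sum of independent centred Bernoulli variables stopped at time $Y$. Hence it has mean zero and variance at most $f\,\mathbb EY$. Furthermore,

$$\mathbb EY=\sum_{a=1}^n(1-f)^{a-1}\ge\frac{1-(1-f_+)^n}{f_+}\ge\frac1{2f_+},$$

$$\mathbb EY^2=\sum_{a=1}^n(2a-1)(1-f)^{a-1}\le2(\mathbb EY)^2 .$$

Chebyshev's inequality yields

$$\Pr\{\bar Y<\mathbb EY/2\}\le\frac4K,\qquad \Pr\{|\bar X-f\bar Y|>\varepsilon f_+\mathbb EY/2\}\le\frac8{K\varepsilon^2}.$$

Outside these events, $|\hat f-f|\le\varepsilon f_+$. The total failure probability, including incomplete reports, is below $1/3$. ∎

## 5. Lower bounds on the evaluation time

**5.1. The condition number and flattened units.** In the Orthogonal Vectors (OV) problem we are given two sets of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$. The question is whether a vector of the first set is orthogonal to one of the second. The OV conjecture states that there is no $\gamma>0$ for which this can be decided in randomized time $O(n^{2-\gamma})$ for every constant $c$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). We assume it in the model of computation used by the evaluator.

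**Theorem 3.** *Assume the OV conjecture. Fix $\kappa>1$, $\eta>0$ and $\varepsilon=1/4$, and consider evaluators with preprocessing time polynomial in $N$, $d$ and $1/\mu$.*

*(i) None has query time $d^{O(1)}\mu^{-(1-1/\kappa)+\eta}$ on all nets with $I\preceq\Sigma_i\preceq\kappa I$, even if the matrices are diagonal and the centres coincide.*

*(ii) None has query time $d^{O(1)}\mu^{-1+\eta}$ on all nets with $\Sigma_i^{-1}=I+a_ia_i^T$.*

*Proof.* We may assume that $\eta$ is small. Split the first set of vectors into groups of size $n_1=\lceil n^\beta\rceil$, repeating vectors if necessary. The constant $\beta>0$ is chosen below. For each group we build a net with equal weights and all centres at zero. Each vector $b$ of the second set gives an input $x_b$. We arrange that $f(x_b)\ge\mu$ if the group contains a vector orthogonal to $b$, and $f(x_b)\le\mu/4$ otherwise. An evaluator distinguishes these cases.

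(i) We use the polynomial encoding of Aaronson and Wigderson (2009), in the manner of Abboud *et al.* (2017). Pad the vectors to $t\times t$ arrays, where $t=\Theta(\sqrt{\log n})$, and take a prime $p$ with $t^2<p\le2t^2$. For an array $a$, let $\tilde a:\mathbb F_p\to\mathbb F_p^t$ be the polynomial map of degree less than $t$ whose values at $1,\dots,t$ are the rows of $a$.

Let $\mathcal Z$ consist of the $p^t$ polynomials of degree less than $2t$ that vanish at $1,\dots,t$. As $p>t$, the vectors $a$ and $b$ are orthogonal exactly when $\langle\tilde a,\tilde b\rangle\in\mathcal Z$.

Index the coordinates by $(s,z)\in\mathbb F_p\times\mathbb F_p^t$, so that $d=p^{t+1}=n^{o(1)}$. The net has one unit for each $a$ in the group and each $\Psi\in\mathcal Z$. Thus $N=n_1p^t$. The covariance of this unit is diagonal, with entry $\kappa$ where $\langle\tilde a(s),z\rangle=\Psi(s)$ and entry $1$ elsewhere. The input $x_b$ equals $\sqrt{2\Lambda/p}$ at the $p$ coordinates $(s,\tilde b(s))$ and is zero elsewhere. Then

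$$D_{a,\Psi}(x_b)=\Lambda/\kappa+\Lambda(1-1/\kappa)(1-\varphi),$$

where $\varphi$ is the fraction of $s\in\mathbb F_p$ with $\langle\tilde a(s),\tilde b(s)\rangle=\Psi(s)$.

If $a\perp b$, then $\varphi=1$ for one $\Psi$. Otherwise $\varphi\le2t/p\le2/t$ for all $\Psi$. Define $\Lambda$ and $\mu$ by

$$\Lambda(1-1/\kappa)(1-2/t)=\ln(4N),\qquad\mu=e^{-\Lambda/\kappa}/N .$$

This gives the required gap, and $1/\mu=n_1^{\kappa/(\kappa-1)+o(1)}$. The supposed query time is at most $n_1^{1-\eta+o(1)}$.

(ii) Keep the original dimension $d$. For each $a$ in the group take

$$\Sigma_a^{-1}=I+2d\ln(8n_1)\,aa^T,$$

and put $x_b=b/\sqrt d$ and $\mu=1/(2n_1)$. The unit has value at least $e^{-1/2}$ if $a\perp b$, and at most $1/(8n_1)$ otherwise. Again the gap holds, and the supposed query time is $n_1^{1-\eta+o(1)}$.

In both cases one group is prepared in time $n_1^{C+o(1)}$, where $C\ge1$ does not depend on $c$. Take $\beta=1/(2C)$, and use $O(\log n)$ independent evaluators per group to make all answers correct with high probability. OV is then decided in expected time

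$$\frac n{n_1}\Big(n^{1/2}+n\cdot n_1^{1-\eta}\Big)n^{o(1)}=n^{2-\beta\eta+o(1)}$$

for every $c$. Stopping long runs gives a contradiction with the conjecture. ∎

**5.2. The number of long directions.** By Theorem 2(ii), a lower bound in terms of $r$ must restrict the memory. We prove one for methods that find the relevant units by a tree search.

A *gated tree of complexity* $b$ is a rooted tree of depth at most $b$, with at most two children per node. Its leaves are labelled by units, with repetitions allowed. Every node has a *gate*, which is a Borel set taken from a dictionary of at most $2^b$ sets. The dictionary is arbitrary, but it is fixed before the net is given. The tree may depend on the net in any way, and it may be random.

An input is first tested at the root. If it lies in the gate of a node where it is tested, it *enters* that node and is tested at its children. The cost is the number of tests. Balanced $k$-d trees, ball trees, partition trees and sorted hash tables are of this form when their parameters have finite precision.

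The tree is *adequate at level* $\mu$ if the following holds. Whenever $f(x)\ge\mu$ and one unit supplies at least half of $f(x)$, the input $x$ enters a leaf of that unit with probability at least $2/3$.

Related bounds for range searching are due to Chazelle and Welzl (1989) and Erickson (2000). Our argument resembles the list-of-points bound of Andoni *et al.* (2017), with an inequality for the Radon transform in place of hypercontractivity.

**Theorem 4.** *Fix $r\ge1$. For every large $n$, every integer $b\ge1$ and every dictionary, there is a net of type $(r,1)$ with $n$ units in $\mathbb R^{r+1}$ that has the following property. Let $M\ge n$. A gated tree of complexity $b$ with at most $M$ leaves, adequate at level $\mu=1/(2n)$, has on some input an expected cost of at least*

$$c_r\,n^{r/(r+1)}\,b^{-3}\,(M/n)^{-(r+1)},\qquad c_r>0 .$$

*In particular, if $M=\mu^{-1-o(1)}$ and $b=\mu^{-o(1)}$, the cost is at least $\mu^{-r/(r+1)+o(1)}$.*

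*Proof.* Put $k=r+1$ and $\Omega=[0,1]^r\times[0,k]$. For a Borel set $B$, let $|B|$ denote the volume of $B\cap\Omega$. Constants $C$ depend only on $r$. For $h=(a,a_0)\in[0,1]^r\times[0,1]$ define

$$x_h(y)=(y,\langle a,y\rangle+a_0),\qquad g_B(h)=\int_{[0,1]^r}\mathbf 1_B(x_h(y))\,dy .$$

The Radon transform is bounded from $L^{(k+1)/k}(\mathbb R^k)$ to $L^{k+1}(S^{k-1}\times\mathbb R)$ (Oberlin and Stein, 1982). On our compact family of hyperplanes, $dh$ is comparable to the invariant measure, and $dy$ is comparable to surface measure. Therefore

$$\int g_B(h)^{k+1}\,dh\le C|B|^k.\tag{9}$$

*The net.* Draw $h_1,\dots,h_n$ independently and uniformly. Unit $l$ has weight $1/n$ and centre $x_{h_l}(0)$. Its variance is $2k^2$ along the hyperplane $x_{h_l}(\mathbb R^r)$ and $n^{-6}$ across it. At $x_{h_l}(y)$, $y\in[0,1]^r$, this unit has value at least $e^{-1/2}$, so $f\ge\mu$ there.

Take $l$ and $y$ uniformly at random. With probability at least $1-2/n$, all the other hyperplanes have vertical distance greater than $n^{-2}$ from $x_{h_l}(y)$. Each of their units then has value at most $e^{-n^2/(2k)}$. By Markov's inequality, the following holds with probability at least $1-8/n$ over the net:

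(A) For at least $3/4$ of the pairs $(l,y)$, unit $l$ supplies at least half of $f(x_{h_l}(y))$.

There are at most $e^{3b^2}$ intersections $B$ of at most $b+1$ gates. Independent variables $Z_l\in[0,1]$ satisfy $\mathbb E\exp(\sum Z_l)\le\exp(2\sum\mathbb EZ_l)$. Apply this to $Z_l=g_B(h_l)^{k+1}$. Markov's inequality, a union bound and (9) show that the following holds with probability at least $1-1/e$:

(B) For every such intersection, $\sum_l g_B(h_l)^{k+1}\le Cn|B|^k+4b^2$.

Fix a net satisfying (A) and (B).

*Cutting the tree.* Let $\Lambda=C_1b^3(M/n)^{k+1}$, where $C_1$ is a large constant. If $\Lambda>M$, the claimed bound is at most $1$ for small $c_r$, and there is nothing to prove. Otherwise fix a realization of the tree. Consider the maximal subtrees with at most $\Lambda$ leaves. At each depth at most $M/\Lambda$ nodes have more than $\Lambda$ leaves below them, so there are at most $2bM/\Lambda$ such subtrees.

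For the root $v$ of one of them, let $A_v$ be its set of labels, $a_v$ the size of $A_v$, and $B_v$ the set of inputs entering $v$. Let $T$ be the mean cost for an input uniform on $\Omega$. Then

$$a_v\le\Lambda,\qquad\sum_va_v\le M,\qquad\sum_v|B_v|\le kT .$$

Let $\pi$ be the fraction of pairs $(l,y)$ for which $x_{h_l}(y)$ enters a leaf labelled $l$. Hölder's inequality and (B) give

$$\pi\le\frac1n\sum_v\sum_{l\in A_v}g_{B_v}(h_l)\le\frac Cn\sum_v a_v^{k/(k+1)}\Big(n^{1/(k+1)}|B_v|^{k/(k+1)}+b^{2/(k+1)}\Big).$$

In the first summand use $a_v^{k/(k+1)}\le\Lambda^{(k-1)/(k+1)}a_v^{1/(k+1)}$. Applying Hölder's inequality to both sums over $v$, we obtain

$$\pi\le C\Big(\frac{\Lambda^{k-1}MT^k}{n^k}\Big)^{1/(k+1)}+C\,\frac Mn\Big(\frac{b^3}\Lambda\Big)^{1/(k+1)}.\tag{10}$$

The last term is at most $1/4$ if $C_1$ is large.

Now average over the random tree. Adequacy and (A) give $\mathbb E\pi\ge1/2$. The right side of (10) is concave in $T$, so

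$$(\mathbb ET)^k\ge\frac{n^k}{C\Lambda^{k-1}M}\ge\frac{n^{k-1}}{C\,b^{3k}(M/n)^{k^2}} .$$

Some input has expected cost at least $\mathbb ET$, and the theorem follows. ∎

## 6. Conclusions

Arbitrary widths and a fixed number of arbitrarily long directions do not prevent a Gaussian net from being evaluated polynomially faster than by sampling, provided that the remaining variances of each unit are comparable. Under the OV conjecture, the best exponent with polynomial preprocessing is exactly $1-1/\kappa$, and near-linear memory attains it when $\kappa\ge r+1$. Under the same conjecture, one unrestricted flattened direction removes the whole gain.

For $\kappa<r+1$, optimality in near-linear memory has been proved only for gated trees. A bound for arbitrary algorithms remains open, as does the full trade-off for intermediate memory. The results do not improve the known near-linear-memory bounds for a common spherical kernel. They are asymptotic, with constants that grow as $\eta$ decreases, and they beat direct summation only when $N$ is large compared with $\varepsilon^{-2}\mu^{-\theta}$. No simulations have been carried out.
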